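\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Monotone paths for moment constrained optimal transport: optimal number of particles and fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment Constrained Optimal Transport (MCOT) replaces the marginal constraints of a symmetric multimarginal transport problem by $N$ moment constraints, and is solved by optimizing over $K$ weighted particles. Alfonsi, Coyaud and Ehrlacher proved that, if $K\ge 2N+6$, any two feasible points are joined by a feasible path along which the cost is monotone. We show that the exact threshold is $K\ge N+3$, and more generally $K\ge L+N+2$ when the weights are at most $1/L$. These thresholds are optimal already for the Coulomb cost. We then treat the problem with fixed weights $1/K$, which is the one used in 3D computations. We construct exactly feasible monotone paths under a non-criticality condition whose order in $K$ is optimal. For the 3D Coulomb cost with polynomial test functions and sufficiently many electrons, we deduce that for large $K$ a sampled initial point is joined to every global minimizer by a strictly decreasing path.
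\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Multimarginal optimal transport enters quantum chemistry through Density Functional Theory. For $M$ electrons with density $M\mu$, the strictly correlated limit of the Levy--Lieb functional is the least value of $\int c\,d\pi$ among the probability measures $\pi$ on $(\R^d)^M$ whose marginals all equal $\mu$, see~\cite{CFK}. Here
\begin{equation}\label{eq:coulomb}
c(x_1,\dots,x_M)=\sum_{m<m'}|x_m-x_{m'}|^{-1}.
\end{equation}
On a grid, the number of unknowns is exponential in $M$.

\medskip

The MCOT relaxation of Alfonsi, Coyaud, Ehrlacher and Lombardi~\cite{ACEL} prescribes only $N$ moments of $\mu$. It has a minimizer with at most $N+2$ atoms, so that one may optimize over the weights and positions of $K$ Dirac masses, called \emph{particles}. This problem is not convex. Nevertheless, Alfonsi, Coyaud and Ehrlacher~\cite[Theorem 1]{ACE} proved that for $K\ge 2N+6$ any two feasible points are joined by a polygonal chain along which the cost is monotone. Later works study duality and the supports of minimizers~\cite{DNP}, or other particle discretizations~\cite{CMN}. To our knowledge, this theorem has not been improved.

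It leaves two questions open. The first is the true number of particles needed. The second concerns the weights. The proof in~\cite{ACE} only displaces particles of weight zero, whereas all the 3D computations presented there keep the weights equal to $1/K$.

\medskip

Our first contribution, stated in Section~\ref{sec:adaptive}, is the \textbf{exact threshold} $K\ge N+3$. If the weights are required to be at most $1/L$, the threshold is $K\ge L+N+2$. Thus weights of size at most $1/(K-N-2)$ are always enough. Our counterexamples below the threshold use the Coulomb cost. They also show that the statement ``local minimizers are global'' of~\cite[Corollary 2]{ACE} has to be qualified.

Our second contribution, stated in Section~\ref{sec:fixed}, is a monotone path theorem for \textbf{fixed weights}. Two feasible points are joined by a feasible path with affine cost as soon as a certain Gram matrix is at least $C_0/K$ at both of them. The order $1/K$ is optimal. For the 3D Coulomb cost with many electrons, we also reach every global minimizer, with no assumption on that minimizer. The proofs are given in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

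\medskip

Let us situate these results. The first has relatives in the study of neural networks. Nguyen~\cite{Ng} and Kim, Mishkin and Pilanci~\cite{KMP} showed that $n+1$ neurons make the sublevel sets of the loss on $n$ data connected, the latter by moving between sparse points of a polytope. We use the same principle, in the form of the simplex method, and apply it to level sets and to bounded weights. Feasible points with fixed weights are equal-weight quadratures. Their existence was studied by Seymour and Zaslavsky~\cite{SZ} and by Kane~\cite{Kane}, who also rounds weights and slides points along paths. Approximate connectivity is known for trained networks in the mean-field scaling~\cite{SM}. We do not know of an earlier result giving exactly feasible and exactly monotone paths with fixed weights.

\section{Mathematical properties of the problem with adaptive weights}\label{sec:adaptive}

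This section fixes the notation, which follows~\cite{ACE}, and states the results on the number of particles.

\subsection{Setting and particle problems}

Let $d,M,N\in\N^*$ and $\cX=(\R^d)^M$. We write $\pi(f)$ for $\int f\,d\pi$. The data are a probability measure $\mu$ on $\R^d$, a symmetric lower semi-continuous cost $c:\cX\to[0,+\infty]$, continuous test functions $\phi_1,\dots,\phi_N$ on $\R^d$, a continuous non-decreasing function $\theta:\R_+\to\R_+$ tending to infinity, and a real number $A\ge A_0:=\int\theta(|x|)\,d\mu(x)$. It is assumed that
\begin{equation}\label{eq:growth}
|\phi_n(x)|\le C(1+\theta(|x|))^\alpha\quad\text{for some } C>0,\ 0<\alpha<1.
\end{equation}
Put $\mu_n=\mu(\phi_n)$ and, for $X=(x_1,\dots,x_M)\in\cX$,
\begin{gather*}
\varphi_n(X)=\frac1M\sum_{m=1}^M\phi_n(x_m),\qquad \vartheta(X)=\frac1M\sum_{m=1}^M\theta(|x_m|),\\
\Phi=(\varphi_1,\dots,\varphi_N,\vartheta),\qquad \Lambda=(\Phi,c).
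\end{gather*}
A probability measure $\pi$ on $\cX$ is \emph{admissible} if $\pi(\vartheta)\le A$ and $\pi(\varphi_n)=\mu_n$ for all $n$. The admissible measures form a weakly compact set, since the bound on $\vartheta$ gives tightness and \eqref{eq:growth} makes the $\varphi_n$ uniformly integrable. The MCOT problem is
\begin{equation}\label{eq:MCOT}
I^N=\inf\{\pi(c):\ \pi\text{ admissible}\}.\tag{MCOT}
\end{equation}
If $I^N<\infty$, it has a minimizer with at most $N+2$ atoms~\cite[Proposition 3.3]{ACEL}.

For integers $K\ge L\ge1$, write $W=(w_k)_{k\le K}$, $Y=(X^k)_{k\le K}$ and
\[
\cU^N_{K,L}=\Big\{(W,Y)\in[0,1/L]^K\times\cX^K:\ \sum_{k}w_k\delta_{X^k}\text{ is admissible}\Big\}.
\]
The \emph{particle problem} consists in minimizing $\cI(W,Y)=\sum_kw_kc(X^k)$ on this set, with the convention $0\cdot\infty=0$. For $L=1$ we recover the set $\cU^N_K$ of~\cite{ACE}. For $L=K$ all the weights equal $1/K$.

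Some of our statements concern the following special case.
\begin{itemize}
\item[(H)] $M\ge2$ and $c$ is the Coulomb cost~\eqref{eq:coulomb}; $\theta(r)=r^{2p}$ with $p\in\N^*$; the $\phi_n$ are polynomials of degree less than $2p$, and $1,\phi_1,\dots,\phi_N$ are linearly independent; $\mu$ has a bounded density; $A>A_0$.
\end{itemize}

\subsection{The optimal number of particles}

\begin{theorem}\label{thm:main}
Assume that $K\ge L+N+2$. Then any two points of $\cU^N_{K,L}$ are joined by a polygonal chain in $\cU^N_{K,L}$ along which $\cI$ is monotone. In particular, this holds in $\cU^N_K$ as soon as $K\ge N+3$.
\end{theorem}

The proof runs the simplex method twice on the union of the two supports. The first run lowers the cost of one point to that of the other. In the second run the cost becomes a constraint and $\vartheta$ becomes the objective. This exchange of roles saves one particle and leads to the exact threshold.

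\begin{corollary}\label{cor:main}
Assume that $K\ge L+N+2$. Then all the level sets and sublevel sets of $\cI$ in $\cU^N_{K,L}$ are polygonally connected. Every point is joined to every global minimizer by a polygonal chain along which $\cI$ does not increase.
\end{corollary}

No smaller value of $K$ is possible, whatever $d$, $M\ge2$, $N$ and $L$.

\begin{theorem}\label{thm:sharp}
Let $d,N\ge1$, $M\ge2$, $K\ge L\ge1$, and let $\mu$ be the standard Gaussian measure. There exist $p$, $(\phi_n)$ and $A$ satisfying \textup{(H)}, and $z\in\cU^N_{K,L}$, such that:
\begin{enumerate}[(i)]
\item $z$ is a local minimizer of $\cI$ and is not a global minimizer;
\item if $K\le L+N+1$, no continuous path in $\cU^N_{K,L}\cap\{\cI\le\cI(z)\}$ leads from $z$ to a point of lower cost.
\end{enumerate}
\end{theorem}

\begin{remark}
A monotone path may begin with a plateau, so its existence does not exclude non-strict local minimizers. By (i), the first assertion of~\cite[Corollary 2]{ACE} fails for the usual notion of local minimizer, however large $K$ is. What remains true is Corollary~\ref{cor:main}.
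\end{remark}

\section{Monotone paths for the problem with fixed weights}\label{sec:fixed}

For $Y\in\cX^K$, let $\pi_Y=\frac1K\sum_k\delta_{X^k}$ and $V^K(Y)=\pi_Y(c)$. The \emph{fixed-weight particle problem} is
\[
J^N_K=\inf_{\cF^N_K}V^K,\qquad \cF^N_K=\{Y\in\cX^K:\ \pi_Y\text{ is admissible}\}.
\]
The set $\cF^N_K$ is compact, so the infimum is attained when it is not empty. By Theorem~\ref{thm:sharp} with $L=K$, monotone paths require a condition on the endpoints. We give one in Section~\ref{sec:general} and specialize to the Coulomb cost in Section~\ref{sec:coulomb}. All paths are continuous.

\subsection{General costs and test functions}\label{sec:general}

Let $\Omega\subset\cX$ be an open set on which $\Lambda$ is finite and of class $C^2$. For each compact set $\cC\subset\Omega$, we fix $\rho>0$ such that the closed $2\rho$-neighborhood $\cC^+$ of $\cC$ lies in $\Omega$. We fix positive bounds $B$ and $B'$ for the Euclidean operator norms of $D\Lambda$ and $D^2\Lambda$ on $\cC^+$, and we set
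\[
\beta=\max(4B',2B/\rho).
\]
For $f\in\{\Phi,\Lambda\}$, define
\[
g_f(Y,\cC)=\min_{|\xi|=1}\ \frac1K\sum_{k:\,X^k\in\cC}|\nabla(\xi\cdot f)(X^k)|^2 .
\]
Then $g_\Lambda\le g_\Phi\le B^2$. For $Y\in\cC^K$, the inequality $g_\Phi>0$ means that the constraints have independent gradients. A condition of this kind is assumed in~\cite{ACE} to define the Langevin dynamics. The inequality $g_\Lambda>0$ means that, in addition, $Y$ is not a critical point of $V^K$ at fixed $\pi_Y(\Phi)$.

\begin{theorem}\label{thm:fixed}
Let $Y_0,Y_1\in\cF^N_K$ and $R>0$. Assume that each $X_0^k$ is joined to $X_1^k$ by a path in $\Omega$ whose image under $\Lambda$ has diameter at most $R$. Let $\cC\subset\Omega$ be compact and
\[
C_0=(N+3)(N+4)(B^2+\beta R).
\]
\begin{enumerate}[(i)]
\item If $g_\Lambda(Y_i,\cC)\ge C_0/K$ for $i=0,1$, there is a path $\psi:[0,1]\to\cF^N_K$ from $Y_0$ to $Y_1$ such that
\[
V^K(\psi(t))=(1-t)V^K(Y_0)+tV^K(Y_1)\quad\text{for all }t.
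\]
\item If $g_\Phi(Y_i,\cC)\ge\gamma\ge 2C_0/K$ for $i=0,1$, there is a path in $\cF^N_K$ from $Y_0$ to $Y_1$ along which this identity holds up to an error of at most $4(N+3)(N+4)BR/(K\sqrt\gamma)$.
\end{enumerate}
\end{theorem}

If $\Omega$ is connected and $Y_0,Y_1\in\cC^K$, then $R$, and hence $C_0$, can be chosen independently of $K$, $Y_0$ and $Y_1$. Indeed, $\cC$ then lies in a compact path-connected subset of $\Omega$.

The idea is to move the particles one at a time, in an order given by Steinitz's lemma. The moments, the cost and the Gram matrix then all stay within $O(1/K)$ of their affine interpolations. The control of the Gram matrix allows us to cancel the remaining error by a collective displacement.

\subsection{Application to the Coulomb cost}\label{sec:coulomb}

Under (H) with $d\ge2$, we take $\Omega=\{c<\infty\}$, which is open and connected. Theorem~\ref{thm:fixed}(i) does not apply to minimizers, where $g_\Lambda$ vanishes. The next result reaches them.

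\begin{theorem}\label{thm:coulomb}
Assume \textup{(H)} and $d\ge2$. Let $Y^K\in\cF^N_K$ be such that, as $K\to\infty$, $\pi_{Y^K}$ converges weakly to an absolutely continuous measure $\pi_0$ and $V^K(Y^K)\to\pi_0(c)<\infty$.
\begin{enumerate}[(i)]
\item There is a constant $C$ such that, for all large $K$, a path in $\cF^N_K$ with strictly decreasing cost leads from $Y^K$ to a point of cost at most $I^N+C/K$.
\item If $d=3$, there is $M_0$, depending only on $\mu$, $(\phi_n)$, $p$ and $A$, with the following property. If $M\ge M_0$, then for all large $K$ the point $Y^K$ is joined to \textbf{every global minimizer} of $V^K$ on $\cF^N_K$ by a path in $\cF^N_K$ with strictly decreasing cost.
\end{enumerate}
\end{theorem}

Part (ii) uses two features of the Coulomb cost. Its mixed second derivatives cannot be cancelled by one-body potentials, which provides a direction of uniform ascent from a minimizer. Its positive definiteness prevents the electrons of a minimizer from concentrating on the critical set of a combination of the constraint functions when $M$ is large.

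\begin{remark}
The assumptions cover initialization by sampling followed by projection. Draw $X^1,X^2,\dots$ independently with law $\mu^{\otimes M}$. By the law of large numbers and Lemmas~\ref{lem:newton} and~\ref{lem:regular} below, almost surely a displacement of uniform size $o(1)$ turns $(X^1,\dots,X^K)$ into a point $Y^K$ with $\pi_{Y^K}(\Lambda)=\mu^{\otimes M}(\Lambda)$. The theorem then applies with $\pi_0=\mu^{\otimes M}$. On the other hand, our proof gives no explicit value of $M_0$, and we make no claim that a given algorithm follows these paths.
\end{remark}

Finally, the order $1/K$ cannot be improved in the hypothesis of Theorem~\ref{thm:fixed}(i) or in the conclusion of Theorem~\ref{thm:fixed}(ii).

\begin{proposition}\label{prop:sharp}
Let $d,M\ge2$ and $N\ge1$. There are data satisfying \textup{(H)}, a compact set $\cC\subset\Omega$ and $\delta>0$ such that, for every large multiple $K$ of $N+2$, there are $Y_*,Y_0,Y_1\in\cF^N_K\cap\cC^K$ with
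\[
g_\Phi(Y_*,\cC)\ge\delta,\qquad g_\Lambda(Y_0,\cC)\ge\delta/K,\qquad g_\Lambda(Y_1,\cC)\ge\delta
\]
and the following properties. No path in $\cF^N_K$ with monotone cost joins $Y_0$ to $Y_1$. On every path in $\cF^N_K$ from $Y_*$ to $Y_1$, the cost exceeds both of its end values by at least $\delta/K$ at some point.
\end{proposition}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{sec:proof1}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S\subset\cX$ be finite. We identify a probability measure on $S$ with a vector $a=(a_X)_{X\in S}$. A \emph{lift} of $a$ is a point $(W,Y)\in[0,1/L]^K\times\cX^K$ with $\sum_kw_k\delta_{X^k}=a$. A particle of weight zero is \emph{empty} and may lie anywhere in $\cX$. Every lift has at least $\lceil La_X\rceil$ non-empty particles at $X$. Put $\mathrm n(a)=\sum_X\lceil La_X\rceil$. If exactly $j$ of the numbers $La_X$ are not integers, then
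\begin{equation}\label{eq:count}
\mathrm n(a)\le L+\max(j-1,0),
\end{equation}
since $\mathrm n(a)$ is an integer, equal to $L$ if $j=0$ and less than $L+j$ otherwise.

The first lemma is a variant of~\cite[Lemma 5]{ACE}.

\begin{lemma}\label{lem:lifts}
If $\mathrm n(a)\le K-1$, any two lifts of $a$ are joined by a polygonal chain of lifts of $a$.
\end{lemma}

\begin{proof}
By one segment in the weights, we share each positive mass $a_X$ equally among exactly $\lceil La_X\rceil$ of the particles at $X$. Two lifts of this form differ only by a permutation and by the positions of their empty particles, and they have at least one empty particle. Empty particles can be moved freely.

An empty particle $i$ can be exchanged with any particle $j$ in three segments: move $i$ to $X^j$, transfer the weight of $j$ to $i$, and move $j$ to the former position of $i$. Any other transposition is a product of three such exchanges.
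\end{proof}

Let $P$ be the set of probability vectors on $S$ that satisfy $N+1$ given linear equalities or non-strict inequalities, and assume $P\neq\emptyset$. A \emph{cell} is a non-empty polytope of the form $P\cap\prod_X[i_X/L,(i_X+1)/L]$ with $i\in\N^S$. A \emph{node} is a vertex of a cell. There are finitely many cells, they cover $P$, and two cells that meet do so along a common face. Hence a node is a vertex of every cell containing it.

\begin{lemma}\label{lem:simplex}
Let $K\ge L+N+2$ and let $\ell$ be a linear form on $\R^S$. There are chains of lifts of points of $P$ as follows.
\begin{enumerate}[(a)]
\item Any lift of $a\in P$ is joined by a segment, with fixed positions, to a lift of a node $a'$ such that $\ell(a')\le\ell(a)$ and $\operatorname{supp}a'\subset\operatorname{supp}a$.
\item If a node $a$ does not minimize $\ell$ on $P$, there is a node $a'$ with $\ell(a')<\ell(a)$ such that any lift of $a$ is joined to any lift of $a'$ by a polygonal chain. Along this chain, the measure stays equal to $a$, runs through $[a,a']$, and then stays equal to $a'$.
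\item There is a lift $z_\ell$ of a minimizer of $\ell$ on $P$ to which every lift of every point of $P$ is joined by a polygonal chain. Along this chain, the measure varies continuously in $P$ and $\ell$ does not increase.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ belong to a cell, and suppose that $j$ of the $La_X$ are not integers. Consider the vectors $u$ supported on these coordinates which annihilate the total mass and the $N+1$ linear forms defining $P$. They form a space of dimension at least $j-N-2$, and $a\pm tu$ lies in the cell for small $t$. Every face of the cell containing $a$ therefore has dimension at least $j-N-2$. By~\eqref{eq:count},
\begin{equation}\label{eq:edges}
\mathrm n(a)\le L+N+1\le K-1\ \text{ at nodes},\qquad \mathrm n(a)\le K\ \text{ on edges of cells}.
\end{equation}

(a) The set of $b\in P$ with $\lfloor La_X\rfloor\le Lb_X\le\lceil La_X\rceil$ for all $X$ is a face of a cell, and it contains $a$. Let $a'$ be a vertex of this face that minimizes $\ell$ on it. The given lift has at least $La'_X$ particles at each $X$, so $a'$ has a lift with the same positions. We join the two lifts by a segment.

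(b) Take $b\in P$ with $\ell(b)<\ell(a)$. An initial piece of $[a,b]$ lies in one cell, of which $a$ is a non-optimal vertex. Hence this cell has an edge $[a,a']$ with $\ell(a')<\ell(a)$. Let $\bar a$ be its midpoint. The numbers $La_X$ and $La'_X$ lie between the same consecutive integers, so both are at most $\lceil L\bar a_X\rceil$. By~\eqref{eq:edges}, we can place $\lceil L\bar a_X\rceil$ particles at each $X$. Both $a$ and $a'$ have lifts with these positions, and these lifts are joined by a segment. Lemma~\ref{lem:lifts} applies at both ends.

(c) Choose a linear form $\ell'$ that is injective on the nodes and so close to $\ell$ that, for nodes, $\ell'(a')<\ell'(a)$ implies $\ell(a')\le\ell(a)$. The unique node minimizing $\ell'$ also minimizes $\ell$ on $P$. Let $z_\ell$ be one of its lifts. Apply (a) to $\ell$, then (b) to $\ell'$ until this node is reached, and finally Lemma~\ref{lem:lifts}.
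\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z_0,z_1\in\cU^N_{K,L}$ with $\cI(z_0)\ge\cI(z_1)$. Let $S$ be the union of the supports of the two measures, and let $P$ be the set of admissible measures on $S$.

Suppose first that $\cI(z_0)<\infty$, so that $c$ is finite on $S$. Lemma~\ref{lem:simplex}(c) with $\ell(a)=a(c)$ gives a chain starting at $z_0$ along which the cost is continuous and non-increasing, and ends at a value at most $\cI(z_1)$. We stop it at a point $z'$ with $\cI(z')=\cI(z_1)$. We now apply Lemma~\ref{lem:simplex}(c) to the set of probability vectors
\[
P'=\{a:\ a(\varphi_n)=\mu_n\ (1\le n\le N),\ a(c)=\cI(z_1)\}
\]
and to $\ell(a)=a(\vartheta)$. It joins $z'$ and $z_1$ to one and the same point. Along these two chains, the cost is constant and $a(\vartheta)$ does not increase, so that it stays at most $A$. The three chains together form the required one.

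Suppose now that $\cI(z_0)=\infty$, and let $\ell(a)=-a(\{c=\infty\})$ on $P$. By Lemma~\ref{lem:simplex}(c), any two lifts of points of $P$ with infinite cost are joined by a chain with infinite cost. This settles the case $\cI(z_1)=\infty$. Otherwise, we apply (a) to $z_1$ and to the form $a\mapsto-a(c\mathbf 1_{c<\infty})$. This leads, with finite non-decreasing cost, to a node where $\ell=0$. This node does not minimize $\ell$. By (b), we continue along a chain on which the cost is first constant and then infinite, and from there to $z_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:example}

Let $r=\min(K-L+1,N+2)$. Define a probability vector $a\in\R_+^{N+2}$ by
\[
La_1=L-1+\tfrac1r,\qquad La_j=\tfrac1r\quad(2\le j\le r),\qquad a_j=0\quad(j>r).
\]
Let $p=2M(N+3)+1$ and let $e\in\R^d$ be a unit vector. Put $\eps_1=1/(4M)$, $\eps_j=1/(2M)$ for $j\ge2$, and
\[
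Z^0=(-me)_{m\le M},\qquad Z^j=\big((T+j+m\eps_j)e\big)_{m\le M}\quad(1\le j\le N+2).
\]
Here $T>0$ is so large that $\vartheta(Z^j)>\max(A_0,\vartheta(Z^0))$ for $j\ge1$. The $M(N+3)$ points of $\R^d$ occurring in these configurations are distinct, and we call them \emph{sites}. Set
\[
\pi^*=\sum_{j\ge1}a_j\delta_{Z^j},\qquad A=\pi^*(\vartheta),\qquad \cI^*=\pi^*(c).
\]
Then $\mathrm n(\pi^*)=L+r-1\le K$. Since $c(Z^j)=c(Z^0)/\eps_j$, we have $c(Z^0)<\cI^*$.

Write $[f]=(f(Z^j))_{1\le j\le N+2}$. The vectors $[1]$, $[\vartheta]$ and $[c]$ are independent, because $c(Z^1)\ne c(Z^2)=c(Z^3)$ and $\vartheta(Z^2)\neq\vartheta(Z^3)$.

\paragraph{Test functions.} Arbitrary values, gradients and Hessians at the sites are realized by a polynomial $\sum_yq_y(x)\prod_{y'\neq y}|x-y'|^4$ with $\deg q_y\le2$, where $y$ and $y'$ range over the sites. Adding a multiple of $\prod_y|x-y|^4$ makes its integral against $\mu$ vanish without changing these data. The degree remains less than $2p$. We choose all the $\phi_n$ in this way, so that $\mu_n=0$, and we make them vanish at the sites of $Z^0$.

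For $\phi_1$, we prescribe values, gradients and large Hessians so that the function
\[
H=c+\vartheta+\varphi_1-\cI^*-A
\]
satisfies $H(Z^j)=0$, $\nabla H(Z^j)=0$ and $\nabla^2H(Z^j)\succ0$ for $j\ge1$. Then $\pi^*(\varphi_1)=0$, and $[1],[\vartheta],[\varphi_1]$ are independent. We complete them to a basis of $\R^{N+2}$ by vectors $b_2,\dots,b_N$. After subtracting multiples of $[1]$, these vectors are orthogonal to $a$.

For $2\le n\le N$, we let $\phi_n$ take the value $(b_n)_j$ at the sites of $Z^j$, $j\ge1$. Its gradient is $e$ at the sites of $Z^n$ and zero at all other sites. Now (H) holds, and both $\pi^*$ and $\delta_{Z^0}$ are admissible.

\paragraph{Conclusion.} Let $\cB$ be a union of small disjoint closed balls centered at $Z^1,\dots,Z^{N+2}$ on which $H>0$ except at the centers. For every admissible $\pi$ carried by $\cB$,
\begin{equation}\label{eq:trap}
\pi(c)-\cI^*=\pi(H)+\big(A-\pi(\vartheta)\big)\ge\pi(H)\ge0.
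\end{equation}
If $\pi(c)=\cI^*$, then $\pi$ is carried by the centers and gives the same integrals to $1$ and $\Phi$ as $\pi^*$. By the choice of the basis, $\pi=\pi^*$.

Let $z$ be a lift of $\pi^*$ whose particles all lie at centers. It is a local minimizer by~\eqref{eq:trap}. It is not global, since $\delta_{Z^0}$ has a lift. This proves (i).

If $K\le L+N+1$, then $\mathrm n(\pi^*)=K$, so no lift of $\pi^*$ has an empty particle. Within the sublevel set $\{\cI\le\cI^*\}$, the lifts of $\pi^*$ are thus characterized by the closed condition $Y\in\cB^K$, and also by the open condition $Y\in(\operatorname{int}\cB)^K$. A path in this sublevel set that starts at $z$ therefore consists of lifts of $\pi^*$. This proves (ii). \qed

\section{Proofs of the results with fixed weights}\label{sec:proof2}

\subsection{Steinitz's lemma and Tchakaloff's theorem}

We use two classical results. The first is Steinitz's lemma, with the constant of Grinberg and Sevast'yanov~\cite{GS}. The second is Tchakaloff's theorem in the form of~\cite[Corollary 2]{BT}.

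\begin{theorem}\label{thm:steinitz}
In a real normed space of dimension $n$, any finite family of vectors of norm at most $1$ with sum zero can be ordered so that all the partial sums have norm at most $n$.
\end{theorem}

\begin{theorem}\label{thm:tchakaloff}
Let $\pi$ be a probability measure on a Borel subset $\Omega$ of a Euclidean space, and let $f:\Omega\to\R^n$ be Borel and $\pi$-integrable. There is a finitely supported probability measure $\bar\pi$ on $\Omega$ with $\bar\pi(f)=\pi(f)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $\chi=\max(0,1-\operatorname{dist}(\cdot,\cC)/\rho)$ and, for $f\in\{\Phi,\Lambda\}$, let $Q_f=\chi\,Df\,Df^T$. This matrix is continuous on $\Omega$, and
\[
0\preceq Q_f\preceq B^2\,\Id,\qquad \pi_Y(Q_f)\succeq g_f(Y,\cC)\,\Id .
\]
The following estimate of Newton--Kantorovich type is uniform in $K$. It moves the particles along the constraint gradients, as does the projection step of~\cite{ACE}.

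\begin{lemma}\label{lem:newton}
Fix $f\in\{\Phi,\Lambda\}$ and $\gamma>0$. For $Y\in\Omega^K$ with $\pi_Y(Q_f)\succeq\gamma\,\Id$ and for $|v|\le\gamma/\beta$, there is $\Psi(Y,v)=(X^k+h^k)_k\in\Omega^K$, continuous in $(Y,v)$, such that
\[
\pi_{\Psi(Y,v)}(f)=\pi_Y(f)+v,\qquad \Big(\frac1K\sum_k|h^k|^2\Big)^{1/2}\le\frac{2|v|}{\sqrt\gamma},\qquad |h^k|\le\frac{2B|v|}{\gamma}.
\]
If $h^k\ne0$, then $[X^k,X^k+h^k]\subset\cC^+$. Moreover, $g_f(\Psi(Y,v),\cC^+)\ge\gamma/4$.
\end{lemma}

\begin{proof}
Let $G=\pi_Y(Q_f)$ and $h^k(\zeta)=\chi(X^k)Df(X^k)^TG^{-1/2}\zeta$. Then
\[
\frac1K\sum_k|h^k(\zeta)|^2\le|\zeta|^2,\qquad |h^k(\zeta)|\le B|\zeta|/\sqrt\gamma .
\]
On the ball $|\zeta|\le r:=2\sqrt\gamma/\beta$ we have $|h^k(\zeta)|\le\rho$, so the particles that move stay in $\cC^+$. Write
\[
\frac1K\sum_kf(X^k+h^k(\zeta))=\pi_Y(f)+G^{1/2}\zeta+\mathcal R(\zeta).
\]
Then $\mathcal R(0)=0$ and, by the Cauchy--Schwarz inequality,
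\[
|D\mathcal R(\zeta)\zeta'|\le\frac{B'}K\sum_k|h^k(\zeta)|\,|h^k(\zeta')|\le B'|\zeta|\,|\zeta'| .
\]
The map $\zeta\mapsto G^{-1/2}(v-\mathcal R(\zeta))$ thus has Lipschitz constant at most $B'r/\sqrt\gamma\le1/2$ on the ball. Its value at $0$ has norm at most $|v|/\sqrt\gamma\le r/2$. It therefore has a unique fixed point $\zeta$ in the ball, with $|\zeta|\le2|v|/\sqrt\gamma$. The contraction is uniform, so $\zeta$ is continuous in $(Y,v)$. We take $h^k=h^k(\zeta)$.

Finally, for $|\xi|=1$, Minkowski's inequality gives
\[
\Big(\frac1K\sum_{k:\,\chi(X^k)>0}|Df(X^k+h^k)^T\xi|^2\Big)^{1/2}\ge\sqrt\gamma-B'|\zeta|\ge\frac{\sqrt\gamma}2. \qedhere
\]
\end{proof}

Taking $f=\Lambda$ and $v=(0,\dots,0,-\gamma/\beta)$, we obtain in particular
\begin{equation}\label{eq:gap}
V^K(Y)\ge I^N+g_\Lambda(Y,\cC)/\beta\qquad\text{for }Y\in\cF^N_K\cap\Omega^K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
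The map $F=(\Lambda,Q_\Lambda)$ takes its values in the product of $\R^{N+2}$ and the space of symmetric matrices of size $N+2$. The dimension $n$ of this product satisfies $2n+2=(N+3)(N+4)$. We equip it with the norm $\|(u,Q)\|=\max(|u|/R,\|Q\|_{\rm op}/B^2)$.

Let $\omega_k:[0,1]\to\Omega$ be the given path from $X_0^k$ to $X_1^k$. Its image under $F$ has diameter at most $1$. Let $u_k=F(X_1^k)-F(X_0^k)$, and let $\bar u$ be the mean of the $u_k$. By Theorem~\ref{thm:steinitz}, after relabeling the particles of $Y_0$ and $Y_1$ simultaneously,
\[
\Big\|\sum_{k\le j}(u_k-\bar u)\Big\|\le2n\qquad\text{for all }j .
\]
For $t=(j-1+\tau)/K$ with $\tau\in[0,1]$, let
\[
Z(t)=(X_1^1,\dots,X_1^{j-1},\omega_j(\tau),X_0^{j+1},\dots,X_0^K).
\]
This is a path from $Y_0$ to $Y_1$. With $F_t=(1-t)\pi_{Y_0}(F)+t\pi_{Y_1}(F)$, we have
\[
K\big(\pi_{Z(t)}(F)-F_t\big)=\sum_{k<j}(u_k-\bar u)+F(\omega_j(\tau))-F(X_0^j)-\tau\bar u .
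\]
Hence $\|\pi_{Z(t)}(F)-F_t\|\le\eps:=(N+3)(N+4)/K$. For $f\in\{\Phi,\Lambda\}$, put
\[
v_f(t)=(1-t)\pi_{Y_0}(f)+t\pi_{Y_1}(f)-\pi_{Z(t)}(f).
\]
This vector vanishes at $t=0$ and $t=1$. Since $Q_\Phi$ is a principal submatrix of $Q_\Lambda$, in both cases
\[
|v_f(t)|\le\eps R,\qquad \pi_{Z(t)}(Q_f)\succeq\big(\min_{i}g_f(Y_i,\cC)-\eps B^2\big)\Id .
\]

(i) The last matrix is at least $\eps\beta R\,\Id$ for $f=\Lambda$. Lemma~\ref{lem:newton} gives a path $\psi(t)=\Psi(Z(t),v_\Lambda(t))$ from $Y_0$ to $Y_1$ along which the mean of $\Lambda$ is affine. This path lies in $\cF^N_K$ and has affine cost.

(ii) For $f=\Phi$, Lemma~\ref{lem:newton} applies with $\gamma/2$ in place of $\gamma$. The path $\Psi(Z(t),v_\Phi(t))$ lies in $\cF^N_K$. The correction changes the cost by at most $2B\eps R/\sqrt{\gamma/2}$. Since $\sqrt\gamma\le B$, the total error is at most $\eps R(1+2\sqrt2B/\sqrt\gamma)\le4\eps RB/\sqrt\gamma$.
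\end{proof}

\subsection{Proof of Theorem~\ref{thm:coulomb}}

Throughout this subsection, (H) holds, $d\ge2$, and constants do not depend on $K$. For $f\in\{\Phi,\Lambda\}$, we call a probability measure $\pi$ on $\Omega$ \emph{$f$-regular} if there is no $\xi\neq0$ such that $\nabla(\xi\cdot f)=0$ $\pi$-almost everywhere.

\begin{lemma}\label{lem:regular}
\begin{enumerate}[(a)]
\item Every absolutely continuous probability measure is $\Lambda$-regular.
\item If $\pi$ is $f$-regular, there is a continuous compactly supported $\eta:\Omega\to[0,1]$ with $\pi(\eta\,Df\,Df^T)\succ0$. If moreover $\pi_{Y^K}\to\pi$ weakly, then $\liminf_K g_f(Y^K,\operatorname{supp}\eta)>0$.
\item If $\pi_{Y^K}\to\pi$ weakly and $V^K(Y^K)\to\pi(c)<\infty$, then the particles of $Y^K$ satisfy $\max_kc(X^k)=o(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\xi\cdot\Lambda$ is analytic on the connected set $\Omega$. If its gradient vanishes on a set of positive Lebesgue measure, it is constant. The coefficient of $c$ is then zero, because $c$ blows up at collisions. The other coefficients vanish because $1,\phi_1,\dots,\phi_N,|x|^{2p}$ are independent.

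(b) Take such functions $\eta_j$ increasing to $1$ on $\Omega$. The kernels of the matrices $\pi(\eta_jDf\,Df^T)$ decrease and have intersection $\{0\}$, so one of them is $\{0\}$. The second claim follows by weak convergence.

(c) For $T>0$, we have $\max_kc(X^k)\le T+K\pi_{Y^K}(c-\min(c,T))$. Since $\min(c,T)$ is bounded and continuous, the last integral converges to $\pi(c-\min(c,T))$. This tends to $0$ as $T\to\infty$.
\end{proof}

We call a sequence $Y^K\in\cF^N_K$, indexed by an infinite set of integers, \emph{good} if $\max_kc(X^k)=o(K)$ and $\liminf_Kg_\Lambda(Y^K,\cC)>0$ for some compact $\cC\subset\Omega$. Its particles need not stay bounded.

\begin{lemma}\label{lem:good}
Let $(Y_0^K)$ and $(Y_1^K)$ be good, with $\liminf_K\big(V^K(Y_0^K)-V^K(Y_1^K)\big)>0$. For large $K$, a path in $\cF^N_K$ with strictly decreasing cost leads from $Y_0^K$ to $Y_1^K$.
\end{lemma}

\begin{proof}
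Fix a unit vector $e\in\R^d$. For $X\in\Omega$, let $\widehat X=(\sigma(m)e)_{m\le M}$, where $\sigma$ is a permutation such that $\sigma(m)<\sigma(m')$ implies $x_m\cdot e\le x_{m'}\cdot e$. There are at most $M!$ points $\widehat X$. The vectors $u=x_m-x_{m'}$ and $u'=(\sigma(m)-\sigma(m'))e$ satisfy $u\cdot u'\ge0$, so that $|(1-t)u+tu'|^2\ge\frac12\min(|u|,|u'|)^2$. With the convexity of $\vartheta$ and~\eqref{eq:growth}, this gives, on the segment $[X,\widehat X]$,
\begin{equation}\label{eq:segment}
c\le\sqrt2\,\big(c(X)+c(\widehat X)\big),\qquad \vartheta\le\max\big(\vartheta(X),\vartheta(\widehat X)\big),\qquad |\varphi_n|\le C(1+\vartheta)^\alpha .
\end{equation}

Choose $\cC$ and $\gamma>0$ such that $g_\Lambda(Y_i^K,\cC)\ge\gamma$ for $i=0,1$ and large $K$. We first bring back the remote particles of $Y=Y_i^K$. Let
\[
m_K=K^\alpha+\max_kc(X^k),\qquad T_K=\sqrt{Km_K}.
\]
Then $T_K\to\infty$, $T_K=o(K)$ and $m_K=o(T_K)$. Every particle has $\vartheta(X^k)\le AK$, and at most $AK/T_K$ of them have $\vartheta(X^k)>T_K$. For large $K$, the latter lie outside $\cC$. We move them simultaneously along their segments $[X^k,\widehat{X^k}]$, and call the resulting path $Z(t)$, $0\le t\le1$.

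We have $g_\Lambda(Z(t),\cC)\ge\gamma$. By~\eqref{eq:segment}, for large $K$ the mean of $\vartheta$ stays at most $A$, and the means of the $\varphi_n$ and of $c$ change by $O(m_K/T_K)=o(1)$. We apply Lemma~\ref{lem:newton} with $f=\Lambda$ and with the vector $v(t)=o(1)$ that restores the moments $\mu_n$, has zero $\vartheta$-component, and makes the cost equal to
\[
V^K(Y_0^K)-t/K\quad\text{if }i=0,\qquad V^K(Y_1^K)+t/K\quad\text{if }i=1.
\]
This gives a path in $\cF^N_K$ from $Y_i^K$ to a point $\widetilde Y_i^K$ with $g_\Lambda(\widetilde Y_i^K,\cC^+)\ge\gamma/4$. The maximum of $c+\vartheta$ over the particles of this point is $o(K)$.

We now join corresponding particles $X$ and $X'$ of $\widetilde Y_0^K$ and $\widetilde Y_1^K$ by the segment $[X,\widehat X]$, a fixed path in $\Omega$ from $\widehat X$ to $\widehat{X'}$, and the segment $[\widehat{X'},X']$. By~\eqref{eq:segment}, we can take $R=o(K)$ in Theorem~\ref{thm:fixed}. For the compact set $\cC^+$, this gives $C_0/K\to0$. Hence Theorem~\ref{thm:fixed}(i) joins $\widetilde Y_0^K$ to $\widetilde Y_1^K$ with affine cost, which is strictly decreasing for large $K$.
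\end{proof}

The next lemma provides non-critical points of almost optimal cost.

\begin{lemma}\label{lem:approx}
There are a compact set $\cC_*\subset\Omega$ and $C_*\ge1$ such that, whenever $C_*/K\le\eps\le1$, there is $Y^K_\eps\in\cF^N_K\cap\cC_*^K$ with
\[
I^N+\eps/C_*\le V^K(Y_\eps^K)\le I^N+C_*\eps,\qquad g_\Lambda(Y_\eps^K,\cC_*)\ge\eps/C_* .
\]
In particular, $J^N_K\to I^N$.
\end{lemma}

\begin{proof}
The measure $\mu^{\otimes M}$ is admissible. It has finite cost, since $d\ge2$ and $\mu$ has a bounded density. Hence \eqref{eq:MCOT} has a finitely supported minimizer $\pi^N$ carried by $\Omega$.

Take $\eta$ as in Lemma~\ref{lem:regular} for $\mu^{\otimes M}$ and $f=\Lambda$, and apply Theorem~\ref{thm:tchakaloff} to $(\Lambda,\eta\,D\Lambda\,D\Lambda^T)$. We obtain a finitely supported admissible measure $\bar\pi$ on $\Omega$ with $\bar\pi(D\Lambda\,D\Lambda^T)\succeq\bar\gamma\,\Id$ for some $\bar\gamma>0$.

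Let $S$ be the union of the two supports and let $\pi_\eps=(1-\eps)\pi^N+\eps\bar\pi$. Round its weights up or down to multiples of $1/K$ with sum $1$. This gives $Y\in S^K$ with
\[
|\pi_Y(\Lambda)-\pi_\eps(\Lambda)|\le C/K,\qquad g_\Lambda(Y,S)\ge\eps\bar\gamma-C/K .
\]
If $\eps K$ is large enough, Lemma~\ref{lem:newton} applies with $\cC=S$ and $\gamma=\eps\bar\gamma/2$. It gives $Y_\eps^K\in(S^+)^K$ with $\pi_{Y_\eps^K}(\Lambda)=\pi_\eps(\Lambda)$ and $g_\Lambda(Y_\eps^K,S^+)\ge\eps\bar\gamma/8$. The lower bound on the cost follows from~\eqref{eq:gap}.
\end{proof}

We next climb from a minimizer to a non-critical point.

\begin{lemma}\label{lem:ascent}
Let $\cC\subset\Omega$ be compact and let $\gamma>0$. There are $s_0,C>0$ with the following property. Let $K\ge4N+4$, and let $Y\in\cC^K$ satisfy $g_\Phi(Y,\cC)\ge\gamma$ and be a local minimizer of $V^K$ on $\{Y':\pi_{Y'}(\Phi)=\pi_Y(\Phi)\}$. Then there is a path $(Y(s))_{0\le s\le s_0}$ in this set and in $(\cC^+)^K$, starting at $Y$, such that
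\[
\frac sC\le\frac{d}{ds}V^K(Y(s))\le Cs,\qquad g_\Lambda(Y(s),\cC^+)\ge\frac{s^2}C .
\]
\end{lemma}

\begin{proof}
The constraints have independent gradients at $Y$. There is therefore $\lambda\in\R^{N+1}$ such that $H=c+\lambda\cdot\Phi$ satisfies $\nabla H(X^k)=0$ for all $k$, and
\[
\sum_kU^k\cdot\nabla^2H(X^k)U^k\ge0\qquad\text{whenever}\quad\sum_kD\Phi(X^k)U^k=0 .
\]
The first property gives $\gamma|\lambda|^2\le B^2$. Thus the derivatives of $H$ up to order three are bounded on $\cC^+$ independently of $K$ and $Y$. The second property holds on a subspace of codimension $N+1$. Hence the set $J$ of indices with $\nabla^2H(X^k)\succeq0$ has at least $K-N-1$ elements.

Since $\Phi$ is a sum of one-body terms, the block $\nabla_{x_1}\nabla_{x_2}H$ equals $\nabla_{x_1}\nabla_{x_2}|x_1-x_2|^{-1}$. Its norm is $2|x_1-x_2|^{-3}$, which is at least some $\kappa>0$ on $\cC$. For $k\in J$, the matrix $\nabla^2H(X^k)$ therefore has a unit eigenvector $e_k$ with eigenvalue at least $\kappa$.

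Let $u$ be a vertex of the polytope $\{u\in[-1,1]^J:\sum_ku_kD\Phi(X^k)e_k=0\}$. All but at most $N+1$ of its coordinates equal $\pm1$, so $\sum_ku_k^2\ge K-2N-2\ge K/2$. Put $U^k=u_ke_k$ for $k\in J$ and $U^k=0$ otherwise. Then
\begin{equation}\label{eq:U}
|U^k|\le1,\qquad\sum_kD\Phi(X^k)U^k=0,\qquad\frac1K\sum_kU^k\cdot\nabla^2H(X^k)U^k\ge\frac\kappa2 .
\end{equation}

Let $Y(s)$ be the solution, with $Y(0)=Y$, of
\[
\dot X^k(s)=U^k-D\Phi(X^k(s))^T\,G(s)^{-1}\,\frac1K\sum_lD\Phi(X^l(s))U^l,
\]
where $G(s)=\pi_{Y(s)}(D\Phi\,D\Phi^T)$. This equation preserves $\pi_{Y(s)}(\Phi)$. As long as $\Delta(s):=\max_k|X^k(s)-X^k|$ is at most $\min(\rho,\gamma/(4BB'))$, we have $G(s)\succeq\frac\gamma2\Id$ and, by~\eqref{eq:U},
\[
|\dot X^k(s)-U^k|\le2BB'\Delta(s)/\gamma\le1 .
\]
The solution thus exists on an interval independent of $K$ and $Y$. On this interval, $|\dot X^k|\le2$, $\dot X^k(s)=U^k+O(s)$ and $X^k(s)=X^k+sU^k+O(s^2)$, uniformly. Consequently,
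\[
\frac d{ds}V^K(Y(s))=\frac1K\sum_k\nabla H(X^k(s))\cdot\dot X^k(s)=\frac sK\sum_kU^k\cdot\nabla^2H(X^k)U^k+O(s^2).
\]
With~\eqref{eq:U}, this gives the first estimate for $s_0\le1$ small enough.

For the second, let $s>0$, let $\xi=(\xi',\xi'')\in\R^{N+1}\times\R$ be a unit vector, and let $q=\pi_{Y(s)}(|\nabla(\xi\cdot\Lambda)|^2)^{1/2}$. The mean of $\Phi$ is constant, so
\[
|\xi''|\,\frac d{ds}V^K(Y(s))=\Big|\frac d{ds}\pi_{Y(s)}(\xi\cdot\Lambda)\Big|\le2q .
\]
Hence $|\xi''|=O(q/s)$. Moreover, $\sqrt{\gamma/2}\,|\xi'|\le q+B|\xi''|$. Therefore $1=|\xi|=O(q/s)$, which is the second estimate.
\end{proof}

It remains to show that the minimizers of~\eqref{eq:MCOT} are $\Phi$-regular. We let $M\to\infty$ and use positive definiteness, in the spirit of Cotar, Friesecke and Pass~\cite{CFP}. The first step below is a moment constrained version of the classical absolute continuity of Coulomb equilibrium measures in a smooth potential.

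\begin{lemma}\label{lem:largeM}
Let $d=3$. There is $M_0$, depending only on $\mu$, $(\phi_n)$, $p$ and $A$, such that for $M\ge M_0$ every minimizer of~\eqref{eq:MCOT} is $\Phi$-regular.
\end{lemma}

\begin{proof}
Let $\cA$ be the weakly compact set of probability measures $\nu$ on $\R^3$ with $\nu(|x|^{2p})\le A$ and $\nu(\phi_n)=\mu_n$ for all $n$. The energy
\[
E(\nu)=\iint\frac{d\nu(x)\,d\nu(y)}{|x-y|}=\frac1{2\pi^2}\int\frac{|\widehat\nu(\omega)|^2}{|\omega|^2}\,d\omega
\]
is convex, and $E_*:=\inf_\cA E\le E(\mu)<\infty$.

\emph{Step 1: every $\nu\in\cA$ with $E(\nu)=E_*$ is absolutely continuous.} Let $\nu_t$ be the convolution of $\nu$ with the centered Gaussian measure of covariance $t\,\Id$. Its moments of degree at most $2p$ differ from those of $\nu$ by $O(t)$ as $t\to0$.

The functions $1,\phi_1,\dots,\phi_N,|x|^{2p}$ are independent in $L^1(\mu)$. Their integrals against $h\mu$ can therefore be prescribed by a bounded function $h$ that depends linearly on the prescribed values. Hence, for every small $u\in\R^N$, there is a probability measure $\mu^u=(1+h)\mu\le2\mu$ with $\mu^u(\phi_n)=\mu_n+u_n$ and $\mu^u(|x|^{2p})=A_0$.

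Take $\tau=Ct$ and $u_n=(1-\tau)(\mu_n-\nu_t(\phi_n))/\tau$. If $C$ is large enough, then for all small $t$ the measure $\mu^u$ is defined, and $(1-\tau)\nu_t+\tau\mu^u\in\cA$ because $A_0<A$. By convexity, $E(\nu)\le E(\nu_t)+4CtE(\mu)$, that is,
\[
\int|\widehat\nu(\omega)|^2\,\frac{1-e^{-t|\omega|^2}}{t|\omega|^2}\,d\omega\le8\pi^2CE(\mu).
\]
Letting $t\to0$, Fatou's lemma gives $\widehat\nu\in L^2$. Thus $\nu$ has a density.

\emph{Step 2.} Suppose that, along a sequence $M\to\infty$, there are minimizers $\pi_M$ that are not $\Phi$-regular. Let $\nu_X=\frac1M\sum_m\delta_{x_m}$ and $\nu_M=\int\nu_X\,d\pi_M(X)\in\cA$. There are unit vectors $\xi_M$ such that the polynomial $q_M=\xi_M\cdot(\phi_1,\dots,\phi_N,|x|^{2p})$ has zero gradient on $\operatorname{supp}\nu_M$. Along a subsequence, $\nu_M\to\nu\in\cA$ and $q_M\to q$, where $q$ is a non-constant polynomial. Then $\nabla q=0$ on $\operatorname{supp}\nu$, so $\nu$ is singular.

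Let $E_\eps$ be the energy associated with the kernel $(|x-y|^2+\eps^2)^{-1/2}$. It is weakly continuous. It is also convex, since the kernel is a positive mixture of Gaussians. We have $2c(X)\ge M^2E_\eps(\nu_X)-M/\eps$. Moreover, the $M$-fold tensor power of any element of $\cA$ is admissible, so $2\pi_M(c)\le M(M-1)E_*$. By Jensen's inequality,
\[
E_\eps(\nu_M)\le E_*+\frac1{M\eps}.
\]
Letting $M\to\infty$ and then $\eps\to0$ gives $E(\nu)\le E_*$. This contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coulomb}]
The sequence $(Y^K)$ is good by Lemma~\ref{lem:regular}, and \eqref{eq:gap} gives $\pi_0(c)>I^N$.

(i) Fix $\eps\in(0,1]$ with $I^N+C_*\eps<\pi_0(c)$. The sequence $(Y_\eps^K)$ of Lemma~\ref{lem:approx} is good, so Lemma~\ref{lem:good} gives a strictly decreasing path from $Y^K$ to $Y_\eps^K$. Let $C_0$ be the constant of Theorem~\ref{thm:fixed} for points of $\cC_*^K$, which does not depend on $K$, and let $\eps'=C_*(1+C_0)/K$. For large $K$, Theorem~\ref{thm:fixed}(i) joins $Y_\eps^K$ to $Y_{\eps'}^K$ with affine cost. Moreover,
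\[
V^K(Y^K_{\eps'})\le I^N+C_*\eps'<I^N+\eps/C_*\le V^K(Y^K_\eps),
\]
which proves (i).

(ii) Let $M_0$ be given by Lemma~\ref{lem:largeM}. If the claim fails, there are, for infinitely many $K$, global minimizers $Y_*^K$ that cannot be reached from $Y^K$ by a strictly decreasing path. Along a subsequence, $\pi_{Y_*^K}$ converges weakly to an admissible measure $\pi_*$. By lower semi-continuity and Lemma~\ref{lem:approx},
\[
I^N\le\pi_*(c)\le\lim_KJ^N_K=I^N .
\]
Thus $\pi_*$ minimizes~\eqref{eq:MCOT} and is $\Phi$-regular. By Lemma~\ref{lem:regular}, the particles of $Y_*^K$ satisfy $\max_kc(X^k)=o(K)$, and $g_\Phi(Y_*^K,\cC)\ge\gamma$ for some compact $\cC$, some $\gamma>0$ and all large $K$.

The number $K'$ of these particles lying in $\cC$ is at least $\gamma K/B^2$. They form a point of $\cC^{K'}$ which satisfies $g_\Phi\ge\gamma$ and minimizes $V^{K'}$ among the points with the same mean of $\Phi$. We move them according to Lemma~\ref{lem:ascent} and leave the others in place. This gives a path $Y_*^K(s)$ in $\cF^N_K$ with strictly increasing cost, such that
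\[
V^K(Y_*^K(s))\le J^N_K+Cs^2,\qquad g_\Lambda(Y_*^K(s),\cC^+)\ge\frac{\gamma s^2}{CB^2}.
\]
Fix $s\in(0,s_0]$ with $I^N+Cs^2<\pi_0(c)$. The sequence $(Y_*^K(s))$ is good. For large $K$, Lemma~\ref{lem:good} gives a strictly decreasing path from $Y^K$ to $Y_*^K(s)$, and the reversed ascent continues it to $Y_*^K$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take the data of Section~\ref{sec:example} with $L=1$ and $r=N+2$, so that $a_j=1/(N+2)$ for all $j$. Let $Y_*$ have $K/(N+2)$ particles at each of $Z^1,\dots,Z^{N+2}$. Then $\pi_{Y_*}=\pi^*$, and $Y_*$ is a local minimizer on $\cF^N_K$ by~\eqref{eq:trap}.

We check that $\pi^*$ is $\Phi$-regular. At $Z^1$, the gradients of $\varphi_2,\dots,\varphi_N$ vanish and $\nabla\varphi_1=-\nabla c-\nabla\vartheta$. The vectors $\nabla c$ and $\nabla\vartheta$ are independent there. Indeed, $\nabla c\neq0$ by homogeneity, and the direction $(e,\dots,e)$ is orthogonal to $\nabla c$ but not to $\nabla\vartheta$. Hence, if $\nabla(\xi\cdot\Phi)$ vanishes on $\operatorname{supp}\pi^*$, the coefficients of $\varphi_1$ and $\vartheta$ are zero. Evaluation at $Z^n$ then shows that the coefficient of $\varphi_n$ is zero for $n\ge2$. Thus $g_\Phi(Y_*,\operatorname{supp}\pi^*)$ is a positive constant.

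Since $I^N\le c(Z^0)<\cI^*$, we can take $Y_1=Y_\eps^K$ from Lemma~\ref{lem:approx}, with $\eps$ fixed and so small that $V^K(Y_1)<\cI^*$. By~\eqref{eq:trap}, every path in $\cF^N_K$ from $Y_*$ to $Y_1$ leaves $\cB^K$. When a particle first reaches $\partial\cB$, the cost is at least $\cI^*+\delta_0/K$, where $\delta_0=\min_{\partial\cB}H>0$ and $H$ is the function of Section~\ref{sec:example}.

Finally, let $Y_0=Y_*(s)$ be given by Lemma~\ref{lem:ascent}, with $Cs^2=\delta_0/K$. Then $g_\Lambda(Y_0,(\operatorname{supp}\pi^*)^+)\ge\delta_0/(C^2K)$, and the cost is at most $\cI^*+\delta_0/(2K)$ along the ascent from $Y_*$ to $Y_0$. A monotone path from $Y_0$ to $Y_1$ would extend this ascent to a path from $Y_*$ to $Y_1$ with cost below $\cI^*+\delta_0/K$, which is impossible. It remains to take $\cC=\cC_*\cup(\operatorname{supp}\pi^*)^+$ and $\delta$ small enough. \qed

\end{document}
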